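# Exact Neural Scaling Laws of Trained ReLU Deep Operator Networks on Infinite-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of a Deep Operator Network (DeepONet) is observed to follow power laws even when its inputs are infinite-dimensional. We determine these laws for a deep ReLU DeepONet trained by gradient flow in the infinite-width (tangent kernel) limit. The target is one fixed analytic operator of finite smoothing order, and the input is a random field with algebraically decaying coefficients. We prove upper and lower bounds, matching up to subpolynomial factors, jointly in the number of input functions, the number of output points per function, the noise level and the training time. The exponents are explicit functions of the input spectrum, the smoothing order and the spatial dimension. No low-dimensional structure, source condition or kernel eigenvalue decay is assumed. We also show that a single kink in the operator forces a logarithmic law for the same network and the same inputs.

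**Key words:** deep operator learning, neural scaling law, gradient flow, neural tangent kernel, generalization theory

## 1 Introduction

DeepONet (Chen and Chen, 1995; Lu et al., 2021) represents an operator by pairing a branch net, which reads the input function, with a trunk net, which reads a point of the output domain. On solution operators of differential equations, its test error decays like a power of the number of training pairs (Lu et al., 2021; de Hoop et al., 2022). One would like to know why, and to predict the gain from more data or longer training.

Liu, Zhang, Liao and Schaeffer (2024) studied this question for ReLU DeepONets, with $n$ input functions and $n_y$ random output points per function. For Lipschitz operators they bounded the squared error of an empirical risk minimizer by $(\log n/\log\log n)^{-2/d_1}$. For inputs in a subspace of dimension $b_U$ they obtained $n^{-2/(2+b_U+d_2)}$ up to logarithms. Here $d_1,d_2$ are the dimensions of the input and output domains. These are upper bounds. The exponent vanishes as $b_U\to\infty$, the number $n_y$ affects only a noise term, and training time does not appear.

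Logarithmic rates cannot be avoided over all Lipschitz operators (Lanthaler and Stuart, 2023; Kovachki et al., 2024). Classes of holomorphic operators admit algebraic rates (Adcock et al., 2024; Reinhardt et al., 2024; Hoang et al., 2026); see the survey of Brugiapaglia et al. (2026). Those results concern minimax risks or global minimizers. They do not give the learning curve of gradient training on a particular equation.

Wide networks trained by gradient descent behave as kernel methods (Jacot et al., 2018). Nguyen and Mücke (2024) derived upper bounds for neural operators in this regime, assuming a source condition and a bound on the effective dimension. Exact kernel learning curves are known when the kernel spectrum and the target's coefficients are assumed to follow power laws (Li et al., 2024). For ReLU networks, such power laws have been derived in fixed finite dimension (Velikanov and Yarotsky, 2021). For inputs with power-law covariance, Wortsman and Loureiro (2025) and Paquette et al. (2026) computed the spectra of polynomial kernels and features. The latter authors list both ReLU activations and the test error as open problems.

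In this paper, the input coefficients decay like $j^{-a}$, and the operator acts on a $d$-dimensional torus and gains $qd$ derivatives. Put
$$
s=1+\frac1d,\qquad \beta=2a+2q-1,\qquad \gamma=\frac{\beta}{2a+s},\qquad \theta=\min\Big\{1,\frac{\beta}{2a}\Big\}. \tag{1}
$$
Our results are listed below and illustrated in Table 1.

1. For an analytic operator with $\gamma<1$, the squared generalization error after training time $t$ with noise variance $\sigma^2$ is
$$
t^{-\gamma}+(n\,n_y^{s})^{-\gamma}+n^{-\theta}+\frac{\sigma^2}{n_y}\min\Big\{\frac tn,\Big(\frac tn\Big)^{1/s},n_y\Big\}, \tag{2}
$$
up to factors $n^{o(1)}$, from above and from below. For $q<1/2$ this holds at every error level. For $q\ge1/2$ it holds down to the level $1/n$.
2. We find the exact trade-off between approximation error and weight norm. This proves the source condition that kernel analyses usually assume.
3. For a transport equation with a piecewise linear reaction term, the error is at least $(\log n)^{-C}$ at all training times.

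| Operator | $\gamma$ | $\theta$ |
|---|---|---|
| Transport on $\mathbb T^d$ | $\frac{2a-1}{2a+1+1/d}$ | $1-\frac1{2a}$ |
| Sine-Gordon on $\mathbb T$ | $\frac{2a-1}{2a+2}$ | $1-\frac1{2a}$ |
| Semilinear elliptic on $\mathbb T^2$ | $\frac{2a+1}{2a+3/2}$ | $1$ |
| Transport with a kinked reaction | no power law | no power law |

*Table 1: Exponents in (2). They do not depend on the network depth.*

The proofs use several known ideas. These are sparse Taylor expansions (Cohen et al., 2011), lower bounds on Gram matrices through Hadamard powers (Oymak and Soltanolkotabi, 2020), and the implicit regularization of kernel interpolation (Liang and Rakhlin, 2020). The main new step is Theorem 4, which approximates analytic operators with nearly optimal weight norm, however small their radius of analyticity.

Section 2 collects preliminaries, and Section 3 describes the problem and the trained model. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The examples and auxiliary lemmata are proved in the appendix.

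## 2 Preliminary

### 2.1 Neural Network Kernels

Let $\kappa_0(x)=\frac12+\frac1\pi\arcsin x$ and $\kappa_1(x)=\frac1\pi+\int_0^x\kappa_0$. Starting from $\Sigma_0(x)=\Theta_0(x)=x$, define
$$
\Sigma_L=\kappa_1(\Sigma_{L-1}),\qquad \Theta_L=\Sigma_L+\Theta_{L-1}\,\kappa_0(\Sigma_{L-1}).
$$
For unit inputs with inner product $x$, these are the covariance and the tangent kernel of an infinitely wide ReLU network with $L$ hidden layers. Both kernels are positively homogeneous in each input.

Write $[F]_D$ for the coefficient of $x^D$ in $F$. For fixed $L\ge2$,
$$
c(1+D)^{-5/2}\le[\Sigma_L]_D\le[\Theta_L]_D\asymp(1+D)^{-3/2}. \tag{3}
$$
The bound $[\Theta_L]_D=O(D^{-3/2})$ is due to Chen and Xu (2021). For the other bounds, note that all coefficients are nonnegative and $[\kappa_1]_1=1/2$. The even coefficients of $\kappa_1$ and $\Theta_1$ have order $(1+D)^{-5/2}$ and $(1+D)^{-3/2}$. Coefficientwise, the recursion gives $\Sigma_L\ge c(\kappa_1+\kappa_1^2)\ge c(1+x)\kappa_1$ and $\Theta_L\ge c(1+x)\Theta_1$.

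### 2.2 A Sampling Inequality

**Lemma 1.** *Let $x_1,\dots,x_M$ be independent random points, and let $\mathcal F$ be a separable reproducing kernel Hilbert space (RKHS) with bounded measurable kernel. Put $\widehat Q(f)=M^{-1}\sum_if(x_i)^2$ and $Q=\mathbb E\widehat Q$. Let $\tau>0$, and suppose that almost surely $f(x_i)^2\le F\,(Q(f)+\tau\|f\|_{\mathcal F}^2)$ for all $i$ and $f$. Then, with probability at least $1-C(1+F)e^{-cM/F}$,*
$$
|\widehat Q(f)-Q(f)|\le\tfrac12\big(Q(f)+\tau\|f\|_{\mathcal F}^2\big)\quad\text{for all }f\in\mathcal F .
$$
*The constants $c,C$ are universal.*

This is the Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1; Minsker, 2017), applied in the inner product $Q+\tau\|\cdot\|_{\mathcal F}^2$. The summands have norm at most $F/M$. Their total variance has norm at most $F/M$ and trace at most $F^2/M$.

### 2.3 Notation

Let $\Omega=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure. Let $e_1=1,e_2,\dots$ be the real trigonometric orthonormal basis. It is ordered by the length of the frequency, and the cosine and sine of each frequency are adjacent. The space $X^r=H^{rd}(\Omega)$ has squared norm $\sum_jj^{2r}\langle u,e_j\rangle^2$.

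For a map $g$ with values in $L^2(\Omega)$, put $g_k(u)=\langle g(u),e_k\rangle$ and $\|g\|^2=\mathbb E_u\|g(u)\|_{L^2}^2$. The RKHS norm of a kernel $\Lambda$ is $\|\cdot\|_\Lambda$, and $\preceq$ is the positive semidefinite order. Constants $c,C$ may change between lines. They never depend on $n,n_y,t,\sigma$.

## 3 Problem Setup and Deep Operator Learning

### 3.1 Problem Setup and Examples

**Assumption 1 (Inputs).** *The input is $u=\sum_{j\ge1}b_j\xi_je_j$. The $\xi_j$ are independent and uniform on $[-1,1]$, and $b_j\asymp j^{-a}$ with $a>1/2$.*

The support $U$ is compact in $L^2(\Omega)$ and infinite-dimensional. For $a>1+1/d$, its elements are uniformly bounded and Lipschitz, as in Liu et al. (2024).

**Assumption 2 (Analytic operator of order $q$).** *Let $0\le q<(1+s)/2$, and put $q_1=\min\{q,1/2\}$ and $q_2=q-q_1$. The operator $G:U\to L^2(\Omega)$ satisfies the following.*

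*(i) For some $\delta>0$, it extends to a bounded holomorphic map from the complex $\delta$-neighborhood of $U$ in $X^{-q_1}$ into the complexification of $X^{q_2}$.*

*(ii) For every $\eta>0$ and $K\ge1$, $\ \sum_{k>K}\mathbb E\,G_k(u)^2\le C_\eta K^{-\beta+\eta}$.*

*(iii) For every $K\ge1$, $\ \sum_{j,k>K}\big(\mathbb E[\xi_jG_k(u)]\big)^2\ge cK^{-\beta}$.*

Condition (ii) says that $G$ gains $qd$ derivatives. Condition (iii) says that its linear response gains no more. The restriction on $q$ is equivalent to $\gamma<1$. None of the conditions refers to a network or a kernel. Appendix A verifies them in the following examples.

**Example 1.** Let $v_t=\mathbf c\cdot\nabla v$, $v(0)=u$ and $G(u)=v(T)$. Then $q=0$. This is Example 2 of Liu et al. (2024), without the restriction to finitely many modes.

**Example 2.** Consider the continuous chain of pendula $v_{tt}-v_{xx}+\sin v=0$ on $\mathbb T$, with $v(0)=0$, $v_t(0)=u$ and $G(u)=v_t(T)$. Then $q=0$.

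**Example 3.** Let $G(u)=v$ solve $-\Delta v+v+v^3=u$ on $\mathbb T^2$. Then $q=1$.

### 3.2 Deep Operator Learning

A DeepONet has the form $N^{-1/2}\sum_{k\le N}\widetilde a_k(u)\widetilde q_k(y)$. We take the branch net $\widetilde a$ and the trunk net $\widetilde q$ to be fully connected ReLU networks with $L\ge2$ and $L'\ge2$ hidden layers. All layers are trained.

The branch net reads $\tilde u=(1,u)\in\mathbb R\oplus L^2(\Omega)$. The first coordinate supplies the bias, and the $L^2$ inner product is the limit of many normalized sensors. Write $z=\tilde u/|\tilde u|=(z_0,z_1,\dots)$, and let $Z$ be the image of $U$ under $u\mapsto z$. On $Z$ we have $z_0=1/|\tilde u|\ge c_0>0$. The trunk net reads the unit vector $w(y)=d^{-1/2}(\cos y_1,\sin y_1,\dots,\cos y_d,\sin y_d)$. Put
$$
\Sigma_{\rm br}(u,u')=|\tilde u||\tilde u'|\,\Sigma_L(z\cdot z'),\qquad \Sigma_{\rm tr}(y,y')=\Sigma_{L'}(w(y)\cdot w(y')),
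$$
and define $\Theta_{\rm br},\Theta_{\rm tr}$ in the same way.

Let the hidden widths, and then $N$, tend to infinity. By the product rule, the tangent kernel of the DeepONet becomes
$$
\Theta=\Theta_{\rm br}\Sigma_{\rm tr}+\Sigma_{\rm br}\Theta_{\rm tr}.
$$
Tangent kernels of DeepONets were considered earlier by Wang et al. (2022). Let $\mathcal H$ be the RKHS of $\Theta$.

**Setting 1.** *Draw $u_1,\dots,u_n$ as in Assumption 1, and draw uniform points $y_{ij}\in\Omega$ for $i\le n$, $j\le n_y$. Observe $v_{ij}=G(u_i)(y_{ij})+\zeta_{ij}$, where $\zeta_{ij}$ has mean zero and variance $\sigma^2$. All the $u_i,y_{ij},\zeta_{ij}$ are independent. The trained wide DeepONet is the solution of*
$$
\partial_t\widehat G_t=-\frac1{nn_y}\sum_{i,j}\big(\widehat G_t(u_i)(y_{ij})-v_{ij}\big)\,\Theta(\,\cdot\,;u_i,y_{ij}),\qquad \widehat G_0=0. \tag{4}
$$
*Its squared generalization error is $\mathcal E=\mathbb E_\zeta\|\widehat G_t-G\|^2$.*

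Equation (4) is gradient flow on the squared loss in the tangent kernel regime, with the initial output subtracted. All our theorems concern this limiting model. At $t=\infty$ it gives the interpolant of minimal norm.

The trunk kernels are even convolution kernels, so both are diagonal in the basis $e_k$.

**Lemma 2.** *The eigenvalues $\ell_k$ of $\Theta_{\rm tr}$ and $\ell'_k$ of $\Sigma_{\rm tr}$ satisfy $0\le\ell_k'\le\ell_k\asymp k^{-s}$.*

Therefore $\Theta=\sum_k\ell_k\Lambda_k(u,u')e_k(y)e_k(y')$, where
$$
\Lambda_k=\Sigma_{\rm br}+(\ell_k'/\ell_k)\Theta_{\rm br},\qquad \Sigma_{\rm br}\preceq\Lambda_k\preceq2\Theta_{\rm br}.
$$
We use the norm of $\mathcal H$ and a weaker norm that ignores smoothness in $y$:
$$
\|g\|_{\mathcal H}^2=\sum_k\ell_k^{-1}\|g_k\|_{\Lambda_k}^2,\qquad \|g\|_{\rm br}^2=\sum_k\|g_k\|_{\Lambda_k}^2 .
$$

## 4 Main Results

### 4.1 Approximation Error and Model Scaling Law

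**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $\eta>0$, $t\in[1,\infty)$ and $n\in[1,\infty]$, there is $g\in\mathcal H$ with*
$$
\|G-g\|^2+\frac1n\|g\|_{\rm br}^2+\frac1t\|g\|_{\mathcal H}^2\le C_\eta\,t^\eta\,(t^{-\gamma}+n^{-\theta}).
$$

*(b) Every $g\in\mathcal H$ satisfies $\|G-g\|^2\ge c(1+\|g\|_{\mathcal H}^2)^{-\gamma/(1-\gamma)}$. If $\theta<1$, it also satisfies $\|G-g\|^2\ge c(1+\|g\|_{\rm br}^2)^{-\theta/(1-\theta)}$.*

Theorem 1 is proved in Section 5.1.

- **Model scaling law.** At infinite width, the natural model size is $\|g\|_{\mathcal H}$, the length of the smallest weight displacement that produces $g$. The best squared error subject to $\|g\|_{\mathcal H}^2\le P$ is $P^{-\gamma/(1-\gamma)+o(1)}$.
- **Cost of nonlinearity.** A nonlinear analytic operator has the same exponent as a linear operator of the same order. Neither the inputs nor the nonlinearity need to be small.

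### 4.2 Generalization Error and Joint Scaling Law

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and consider Setting 1. Let $R$ be the quantity (2). For every $A\ge1$ and $\eta>0$,*
$$
\mathbb P\Big(n^{-\eta}R\le\mathcal E+\frac1n\le n^{\eta}R\Big)\longrightarrow1\qquad(n\to\infty),
$$
*uniformly over $1\le n_y\le n^A$, $n^{1/A}\le t\le\infty$ and $\sigma\ge0$. If $q<1/2$, the term $1/n$ can be deleted. The upper bound does not require Assumption 2(iii).*

Theorem 2 is proved in Section 5.2. In the following discussion we omit factors $n^{o(1)}$.

- **Time scaling law.** Without noise, the error decays as $t^{-\gamma}$ until one of the two data terms takes over. Training beyond $t=nn_y^s$ does not change (2).
- **Data scaling law.** With bounded $n_y$ and no noise, the fully trained error is $n^{-\gamma}$. With a fixed $\sigma>0$, the best stopping time is $n^{1/(1+\gamma)}$, and it gives $n^{-\gamma/(1+\gamma)}$.
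- **Effects of $n$ and $n_y$.** Output points matter even without noise. They enter through $n\,n_y^{1+1/d}$, so they are initially worth more than input functions. For $q<1/2$, $\sigma=0$ and $t=\infty$, the gain stops at $n_y=n^{1/(2a)}$. This is also the best way to divide a budget of $nn_y$ measurements, and the resulting error is $(nn_y)^{-\beta/(2a+1)}$.
- **Connection with existing works.** Polynomial kernels inherit the eigenvalue exponent $2a$ of the input covariance (Wortsman and Loureiro, 2025; Paquette et al., 2026). Lemma 5 below shows that our ReLU branch kernel has exponent $1$ for every $a$. Learning-curve theorems that assume an exponent greater than $1$ therefore do not apply here.

### 4.3 Operators That Are Not Analytic

Let $E_p(G)$ be the distance in $\|\cdot\|$ from $G$ to the maps that are polynomials of degree at most $p$ in $\xi_1$. Their dependence on the other coefficients is unrestricted.

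**Theorem 3.** *Suppose Assumption 1 holds and $\|G\|<\infty$. Consider Setting 1 with $n_y\le n^A$. There is $C$ such that, with probability tending to one, for all $t$ and $\sigma$,*
$$
\sqrt{\mathcal E}\ge E_p(G)-\frac1n,\qquad p=\lceil C(\log n)^{2a}\rceil .
$$
*In particular, let $G(u)=v(T)$, where $v_t=\mathbf c\cdot\nabla v-\max\{v,0\}$, $v(0)=u$ and $T>0$. Then $\mathcal E\ge(\log n)^{-C'}$ with probability tending to one.*

Theorem 3 is proved in Section 5.3. Liu et al. (2024) separate power laws from logarithmic laws by the dimension of the input set. Theorems 2 and 3 show that, for the trained wide network, the regularity of the operator separates them on a single input set.

## 5 Proof of Main Results

The following lemmata hold under Assumption 1 and are proved in Appendix B.

**Lemma 3.** *For two independent inputs, $\mathbb E|z\cdot z'|^D\le C\exp(-cD^{1/(2a)})$.*

**Lemma 4.** *Every $f$ in the RKHS of $\Theta_{\rm br}$ satisfies $\sum_jb_j^{-2}(\mathbb E[\xi_jf])^2\le C\|f\|_{\Theta_{\rm br}}^2$.*

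**Lemma 5.** *The eigenvalues of $\Sigma_{\rm br}$ with respect to the input distribution satisfy $cM^{-1}(\log 2M)^{-C}\le\lambda_M\le CM^{-1}$ for $M\ge1$.*

We also use the standard feature representation of that RKHS:
$$
f=\sum_{D\ge0}[\Theta_L]_D^{1/2}\,|\tilde u|\,\langle\mathbf c_D,z^{\otimes D}\rangle,\qquad \sum_D|\mathbf c_D|^2=\|f\|_{\Theta_{\rm br}}^2. \tag{5}
$$
The series converges uniformly by (3).

### 5.1 Proof of Theorem 1

The upper bound rests on the following result for the branch net.

**Theorem 4.** *Let $F$ be holomorphic on the $\delta$-neighborhood of $U$ in $X^{-q_1}$, with values in the unit ball of $L^2(\Omega;\mathbb C)$, and real on $U$. For every $\eta>0$ and $\tau\in(0,1]$, there is $g$ with*
$$
\|F-g\|^2+\tau\|g\|_{\rm br}^2\le C_\eta\tau^{\theta-\eta}.
$$
*The constant does not depend on $F$.*

To prove it, let $\mathcal P$ be the Hilbert space of functions $f(z)=\sum_D\mathbf C_Dz^{\otimes D}$ on $Z$. Here the $\mathbf C_D$ are Hilbert–Schmidt operators into $L^2(\Omega;\mathbb C)$, and
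$$
\|f\|_{\mathcal P}^2=\min\sum_D(1+D)^4\|\mathbf C_D\|_{\rm HS}^2,
$$
the minimum being over all representations. By Cauchy–Schwarz, (3) and $\Lambda_k\succeq\Sigma_{\rm br}$,
$$
\sup_Z\|f(z)\|_{L^2}\le2\|f\|_{\mathcal P},\qquad \big\|\,|\tilde u|\operatorname{Re}f(z)\big\|_{\rm br}\le C\|f\|_{\mathcal P}. \tag{6}
$$
For an integer $J_0$, write $z_\flat=(z_0,\dots,z_{J_0})$ and $Z_\flat=\{z_\flat:z\in Z\}$. The next lemma says that analytic dependence on finitely many coordinates costs almost nothing.

**Lemma 6.** *Fix $J_0$, a complex neighborhood $O$ of $Z_\flat$, and $\eta>0$. Let $\Phi:O\to\mathcal P$ be holomorphic with $\|\Phi\|_{\mathcal P}\le B$. For every integer $p\ge J_0+2$, there is $f\in\mathcal P$ with*
$$
\|f\|_{\mathcal P}\le CBe^{\eta p},\qquad \sup_{z\in Z}\|f(z)-\Phi(z_\flat)(z)\|_{L^2}\le CBe^{-p/2}.
$$
*The constant does not depend on $\Phi$, $B$ or $p$.*

*Proof.* Write $\|\cdot\|_\times$ for the norm of a scalar function acting on $\mathcal P$ by multiplication. Tensoring each $\mathbf C_D$ with $\mathbf v^{\otimes k}$ shows that $\|(\mathbf v\cdot z)^k\|_\times\le(1+k)^2|\mathbf v|^k$. Hence
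$$
\|e^{\mathbf v\cdot z}\|_\times\le2(1+|\mathbf v|)^2e^{|\mathbf v|}. \tag{7}
$$

**Damped oscillations.** For $J\ge J_0$, put $\bar z=(z_0,\dots,z_J)$ and $r^2=\sum_{j>J}z_j^2$. Since $z$ lies on the unit sphere, $r^2=1-|\bar z|^2$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^{J+1}$, and pad $\omega\in\mathbb R^{J_0+1}$ with zeros. For $\lambda\ge1$,
$$
e^{i\omega\cdot z_\flat}e^{-\lambda r^2/2}=e^{|\omega|^2/(2\lambda)-\lambda/2}\;\mathbb E\big[e^{i\omega\cdot\mathbf g/\sqrt\lambda}\,e^{\sqrt\lambda\,\mathbf g\cdot\bar z}\big].
$$
Applying (7) and integrating in polar coordinates gives
$$
\begin{aligned}
\|e^{i\omega\cdot z_\flat}e^{-\lambda r^2/2}\|_\times
&\le C_Je^{|\omega|^2/(2\lambda)}\int_0^\infty(1+\sqrt\lambda\rho)^2\rho^Je^{-(\rho-\sqrt\lambda)^2/2}\,d\rho\\
&\le C_J\lambda^{J/2+2}e^{|\omega|^2/(2\lambda)} .
\end{aligned} \tag{8}
$$

**Removing the damping.** Fix $\Gamma\ge1$ and $\epsilon\in(0,1)$. Put $\lambda_0=\Gamma^2/\epsilon^2$ and $x=e^{-\lambda_0r^2/2}$. Since $r\to0$ uniformly on $Z$ as $J\to\infty$, we can fix $J$ so that $4(1-x)\le e^{-1/\epsilon}$ on $Z$. With $M=\lceil\epsilon p\rceil$, define
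$$
Q=\sum_{k=M}^{2M}\binom{2M}{k}x^k(1-x)^{2M-k}.
$$
By the binomial theorem, $0\le1-Q\le4^M(1-x)^M\le e^{-p}$.

Moreover, $Q$ is a linear combination of $x^M,\dots,x^{2M}$ whose coefficients have absolute sum at most $9^M$. Apply (8) with $\lambda=k\lambda_0$ for $M\le k\le2M$. When $|\omega|\le\Gamma p$, we have $|\omega|^2/(2\lambda)\le\epsilon p/2$. Therefore
$$
\|e^{i\omega\cdot z_\flat}Q\|_\times\le C\,9^Mp^{J/2+2}e^{\epsilon p/2}\le Ce^{3\epsilon p}\qquad(|\omega|\le\Gamma p). \tag{9}
$$

**Fourier inversion.** We use Ehrenpreis cutoffs (Hörmander, 1990, Theorem 1.4.2). These functions $\chi_p$ equal $1$ on $Z_\flat$, are supported in a fixed compact subset of $O\cap\mathbb R^{J_0+1}$, and satisfy $|\partial_i^k\chi_p|\le(Cp)^k$ for $k\le p$. One obtains them by convolving an indicator with $p$ bumps of width $c/p$.

Cauchy's estimate and the Leibniz rule give $\|\partial_i^p(\chi_p\Phi)\|_{\mathcal P}\le B(Cp)^p$. Thus $(\chi_p\Phi)(z_\flat)=\int e^{i\omega\cdot z_\flat}\Psi(\omega)\,d\omega$, where
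$$
\|\Psi(\omega)\|_{\mathcal P}\le CB\min\{1,(C_1p/|\omega|)^p\}.
$$
Here $C_1\ge1$ depends only on $J_0$ and $O$. Take $\Gamma=eC_1$ and
$$
f=\int_{|\omega|\le\Gamma p}e^{i\omega\cdot z_\flat}Q\,\Psi(\omega)\,d\omega .
$$
By (9), $\|f\|_{\mathcal P}\le CBp^{J_0+1}e^{3\epsilon p}$. By (6), discarding $|\omega|>\Gamma p$ and inserting $Q$ each cause a uniform error of at most $CBp^{J_0+1}e^{-p}$. Any $\epsilon<\min\{1,\eta/3\}$ finishes the proof. ∎

*Proof of Theorem 4.* Take $\eta$ small, and note that $2a\theta=2a+2q_1-1$. Split $u$ into its first $J_0$ coefficients, denoted by $h$, and its tail. We take $J_0$ large, independently of $F$ and $\tau$. In particular, every tail has $X^{-q_1}$ norm below $\delta/4$.

For a finitely supported multi-index $\nu$ on $\{j>J_0\}$, put
$$
m_\nu=\frac{|\nu|!}{\nu!},\qquad \langle\nu\rangle=\prod_jj^{\nu_j},\qquad u^\nu=\prod_j(b_j\xi_j)^{\nu_j}.
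$$
Let $F_\nu(h)$ be the Taylor coefficients of $F$ in the tail variables at zero. They are holomorphic for $h$ within $\delta/2$ of the box $\prod_{j\le J_0}[-b_j,b_j]$. Use Cauchy's estimate on the polydisc with radii $\frac\delta2j^{q_1}(\nu_j/|\nu|)^{1/2}$. Since $|\nu|^{|\nu|}/\nu^\nu\le e^{|\nu|}m_\nu$, we obtain
$$
\|F_\nu(h)\|_{L^2}^2\le C_\delta^{|\nu|}\,m_\nu\,\langle\nu\rangle^{-2q_1},\qquad C_\delta=4e/\delta^2. \tag{10}
$$
Set $H=\tau^{-1/(2a)}$ and $F^H=\sum_{\langle\nu\rangle\le H}F_\nu(h)u^\nu$.

**Truncation error.** By symmetry of the $\xi_j$, $\mathbb E\,u^{\nu+\nu'}=0$ unless $\nu\equiv\nu'\pmod 2$. Put
$$
x_j=C_\delta b_j^2\,j^{2a\theta-\eta-2q_1}\le Cj^{-1-\eta}.
$$
Then (10) gives
$$
\|F-F^H\|^2\le H^{-2a\theta+\eta}\sum_{\nu\equiv\nu'}\sqrt{m_\nu m_{\nu'}}\;x^{(\nu+\nu')/2}.
$$
To justify the expansion, first keep only finitely many tail variables, so that the Taylor series converges absolutely. Then pass to the limit by bounded convergence.

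Write $\nu=\alpha+2\mu$ and $\nu'=\alpha+2\mu'$ with $\alpha_j\in\{0,1\}$. We have $m_\nu\le3^{|\nu|}m_\alpha m_\mu^2$, and likewise for $\nu'$. So the last sum is at most
$$
\Big(\sum_\mu m_\mu(3x)^\mu\Big)^3=\Big(1-3\sum_{j>J_0}x_j\Big)^{-3}\le8
$$
when $J_0$ is large.

**Norm of the approximant.** We have $F^H(u)=|\tilde u|\,\Phi(z_\flat)(z)$, where
$$
\Phi(\zeta)(z)=\sum_{\langle\nu\rangle\le H}\zeta_0^{1-|\nu|}F_\nu(\zeta_1/\zeta_0,\dots,\zeta_{J_0}/\zeta_0)\,z^\nu .
$$
This map is holomorphic on a fixed neighborhood $O$ of $Z_\flat$, on which (10) applies and $c_0/2<|\zeta_0|<2$.

The monomials $z^\nu$ are represented by orthogonal symmetric tensors of squared norm $1/m_\nu$. Their degrees are at most $\log_2H$. Since $q_1\le1/2$, we also have $\langle\nu\rangle^{-2q_1}\le H^{1-2q_1+\eta}\langle\nu\rangle^{-1-\eta}$. Hence
$$
\|\Phi\|_{\mathcal P}^2\le4(1+\log_2H)^4H^{1-2q_1+\eta}\prod_{j>J_0}\big(1-4C_\delta c_0^{-2}j^{-1-\eta}\big)^{-1}\le CH^{1-2q_1+2\eta}
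$$
when $J_0$ is large.

Apply Lemma 6 with $p=J_0+2+\lceil2(a+1)\log H\rceil$, and with $\eta/(4a+4)$ in place of $\eta$. By (6), the map $g=|\tilde u|\operatorname{Re}f$ satisfies
$$
\|g-F^H\|^2\le CH^{-2a},\qquad \|g\|_{\rm br}^2\le CH^{1-2q_1+3\eta}.
$$
Since $\tau H^{1-2q_1}=H^{-2a\theta}=\tau^\theta$ and $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 1.* (a) Put $K_*=t^{1/(2a+s)}$. For $K=1,2,4,\ldots\le K_*$, let $\Pi_K$ project onto the modes $K\le k<2K$. By Assumption 2(i), $\Pi_KG$ is bounded by $CK^{-q_2}$ on the complex neighborhood.

Apply Theorem 4 to this block, after rescaling, with $\tau=\frac12(1/n+K^s/t)\in[\frac1{2t},1]$. Project the approximant by $\Pi_K$. On the block, $\|\cdot\|_{\mathcal H}^2\le CK^s\|\cdot\|_{\rm br}^2$. Its contribution to the left side of (a) is therefore at most
$$
CK^{-2q_2}\tau^{\theta-\eta}\le Ct^\eta\big(n^{-\theta}+K^{s\theta-2q_2}t^{-\theta}\big).
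$$
We have $s\theta\ge2q_2$, because either $q_2=0$, or $\theta=1$ and $2q_2<s$. Hence
$$
K^{s\theta-2q_2}t^{-\theta}\le K_*^{-2a\theta-2q_2}=K_*^{-\beta}=t^{-\gamma}.
$$
There are $O(\log2t)$ blocks. By Assumption 2(ii), the omitted modes contribute at most $Ct^{-\gamma+\eta}$. Summing and renaming $\eta$ proves (a).

(b) By Lemmas 4 and 2,
$$
\sum_{j,k>K}(\mathbb E[\xi_jg_k])^2\le CK^{-2a}\min\{\|g\|_{\rm br}^2,\,K^{-s}\|g\|_{\mathcal H}^2\}.
$$
The functions $\sqrt3\,\xi_je_k$ are orthonormal. Bessel's inequality and Assumption 2(iii) give
$$
\|G-g\|\ge cK^{-\beta/2}-CK^{-a}\min\{\|g\|_{\rm br},\,K^{-s/2}\|g\|_{\mathcal H}\}.
$$
For the first claim, take $K$ to be a large multiple of $(1+\|g\|_{\mathcal H}^2)^{1/(2a+s-\beta)}$. For the second, where $\beta<2a$, take a large multiple of $(1+\|g\|_{\rm br}^2)^{1/(2a-\beta)}$. ∎

### 5.2 Proof of Theorem 2

Write $X\lesssim Y$ if, for every $\eta>0$, the inequality $X\le n^\eta Y$ holds with probability $1-o(1)$, uniformly in the parameters of the theorem. Put
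$$
t_*=nn_y^s,\qquad \bar t=\min\{t,t_*\},\qquad \mathcal N(t)=n\min\{t/n,(t/n)^{1/s}\},\qquad R_0=\bar t^{-\gamma}+n^{-\theta}.
$$
Then $R\asymp R_0+\sigma^2\mathcal N(\bar t)/(nn_y)$.

Let $S$ evaluate a function at the $nn_y$ data points, and put $\|h\|_S^2=(nn_y)^{-1}\sum_{i,j}h(u_i)(y_{ij})^2$. Let $\mathbf K$ be the Gram matrix of $\Theta$ at these points. Let $\mathcal V$ be the span of the functions $\Theta(\,\cdot\,;u_i,y_{ij})$. The next lemma is proved in Appendix B.

**Lemma 7.** *Suppose Assumption 1 holds and $n_y\le n^A$. Simultaneously for all $f\in\mathcal V$ and $g\in\mathcal H$,*
$$
\|f-g\|^2+\frac1n\|f\|_{\rm br}^2\lesssim\|f-g\|_S^2+\frac1{t_*}\|f-g\|_{\mathcal H}^2+\frac1n\|g\|_{\rm br}^2, \tag{11}
$$
$$
\|g\|_S^2\lesssim\|g\|^2+\frac1n\|g\|_{\rm br}^2+\frac1{t_*}\|g\|_{\mathcal H}^2. \tag{12}
$$
*The matrix $\mathbf K$ is invertible with probability $1-o(1)$. For each deterministic $r$ with $\|r\|<\infty$, with failure probability independent of $r$,*
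$$
(Sr)^\top\mathbf K^{-1}(Sr)\lesssim t_*\|r\|^2,\qquad \operatorname{tr}\mathbf K^{-1}\lesssim t_*. \tag{13}
$$

Give the data space the normalized inner product, so that $\mathbf X=SS^*=\mathbf K/(nn_y)$. The solution of (4) is $\widehat G_t=\mathcal L\mathbf v$, where $\mathcal L=S^*\mathbf X^{-1}(I-e^{-t\mathbf X})$ takes values in $\mathcal V$. For any vector $\mathbf r$,
$$
\|\mathcal L\mathbf r\|_S^2=\frac{\mathbf r^\top(I-e^{-t\mathbf X})^2\mathbf r}{nn_y},\qquad
\|\mathcal L\mathbf r\|_{\mathcal H}^2=\frac{\mathbf r^\top\mathbf X^{-1}(I-e^{-t\mathbf X})^2\mathbf r}{nn_y}. \tag{14}
$$
For $g\in\mathcal H$, we have $g-\mathcal LSg=e^{-tS^*S}g$. Hence
$$
\|g-\mathcal LSg\|_S^2\le\|g\|_{\mathcal H}^2/t,\qquad \|g-\mathcal LSg\|_{\mathcal H}\le\|g\|_{\mathcal H}. \tag{15}
$$
With $\mathbf e_{ij}$ the coordinate vectors, the error splits as
$$
\mathcal E=\underbrace{\|\mathcal LSG-G\|^2}_{\rm T_1}+\sigma^2\underbrace{\sum_{i,j}\|\mathcal L\mathbf e_{ij}\|^2}_{\rm T_2}.
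$$

**• Upper bound on $\rm T_1$.** Take $g$ from Theorem 1(a) with parameters $n$ and $\bar t$. Put $r=G-g$ and $f=\mathcal LSG$. Since $\bar t\le n^{1+2A}$,
$$
\|r\|^2+\frac1n\|g\|_{\rm br}^2+\frac1{\bar t}\|g\|_{\mathcal H}^2\lesssim R_0 .
$$
Markov's inequality gives $\|r\|_S^2\lesssim R_0$. Now use (13), (14) and $(1-e^{-tx})^2/x\le\min\{t,1/x\}$. They give
$$
\|\mathcal LSr\|_S^2\lesssim R_0,\qquad \|\mathcal LSr\|_{\mathcal H}^2\lesssim\bar tR_0 .
$$
Together with (15), this yields $\|f-g\|_S^2+\bar t^{-1}\|f-g\|_{\mathcal H}^2\lesssim R_0$. By (11),
$$
{\rm T_1}\lesssim R_0,\qquad \|f\|_{\rm br}^2\lesssim nR_0,\qquad \|f\|_{\mathcal H}^2\lesssim\bar tR_0. \tag{16}
$$

**• Lower bound on $\rm T_1$.** We combine the norm bounds in (16) with Theorem 1(b).

- If $\bar t^{-\gamma}\ge n^{-\theta}$, then $\|f\|_{\mathcal H}^2\lesssim\bar t^{1-\gamma}$, and so ${\rm T_1}\gtrsim\bar t^{-\gamma}$.
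- If $\bar t^{-\gamma}<n^{-\theta}$ and $\theta<1$, then $\|f\|_{\rm br}^2\lesssim n^{1-\theta}$, and so ${\rm T_1}\gtrsim n^{-\theta}$.
- In the remaining case, $R_0\le2/n$.

In all three cases, ${\rm T_1}+1/n\gtrsim R_0$.

**• Upper bound on $\rm T_2$.** Apply (11) with $f=\mathcal L\mathbf e_{ij}$ and $g=0$. By (14),
$$
{\rm T_2}\lesssim\frac1{nn_y}\operatorname{tr}\Big[(I-e^{-t\mathbf X})^2\big(I+(t_*\mathbf X)^{-1}\big)\Big].
$$
If $t\ge t_*$, the right side is at most $1+t_*^{-1}\operatorname{tr}\mathbf K^{-1}\lesssim1=\mathcal N(t_*)/(nn_y)$.

If $t<t_*$, the trace is at most $2\operatorname{tr}\min\{1,t\mathbf X\}$. The output modes $k\le K$ contribute a part of $\mathbf X$ of rank at most $nK$. The remaining part is positive semidefinite, with trace at most $C(1+K)^{1-s}$. Taking $K=\lfloor(t/n)^{1/s}\rfloor$ gives
$$
\operatorname{tr}\min\{1,t\mathbf X\}\le nK+Ct(1+K)^{1-s}\le C\mathcal N(t).
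$$
In both cases, ${\rm T_2}\lesssim\mathcal N(\bar t)/(nn_y)$.

**• Lower bound on $\rm T_2$.** We find a large space of functions that training nearly reproduces. Fix $0<\epsilon<1/A$, and let $\varphi_m$ be the eigenfunctions of $\Sigma_{\rm br}$. Let $W$ be spanned by the functions $\varphi_m(u)e_k(y)$ with
$$
m\le\lceil n^{-\epsilon}\min\{n,\bar t\}\rceil,\qquad k\le\lceil(\bar t/n)^{1/s}\rceil .
$$
Then $\dim W\ge n^{-\epsilon}\mathcal N(\bar t)$. For these $k$, we have $1/n+1/(\bar t\ell_k)\le C/\min\{n,\bar t\}$. Lemma 5 and $\Lambda_k\succeq\Sigma_{\rm br}$ therefore give
$$
\frac1n\|g\|_{\rm br}^2+\frac1{\bar t}\|g\|_{\mathcal H}^2\lesssim n^{-\epsilon}\|g\|^2\qquad(g\in W).
$$
By (11) and (15), with probability $1-o(1)$, every $g\in W$ satisfies $\|\mathcal LSg-g\|\le\|g\|/2$. In particular, $S$ is injective on $W$. By (12),
$$
\|\mathcal LSg\|^2\ge\tfrac14\|g\|^2\gtrsim\|g\|_S^2 .
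$$
The quantity $\rm T_2$ is the squared Hilbert–Schmidt norm of $\mathcal L$ for the unnormalized Euclidean norm on the data. Summing over an orthonormal basis of $SW$ gives ${\rm T_2}\gtrsim\dim W/(nn_y)$. Since $\epsilon$ is arbitrary, ${\rm T_2}\gtrsim\mathcal N(\bar t)/(nn_y)$.

**• Putting $\rm T_1,T_2$ together.** The four bounds and $1/n\le R$ give $R\lesssim\mathcal E+1/n\lesssim R$. If $q<1/2$, then $R\ge n^{-\theta}$ with $\theta<1$, so the term $1/n$ can be absorbed. Assumption 2(iii) was used only for the lower bound on $\rm T_1$. ∎

### 5.3 Proof of Theorem 3

We first show that every $f$ of the form (5) satisfies
$$
E_p(f)\le C\exp(-cp^{1/(2a)})\,\|f\|_{\Theta_{\rm br}}. \tag{17}
$$
Let $\mathsf S_D=\mathbb E[z^{\otimes D}(z^{\otimes D})^\top]$. Its squared operator norm is at most $\operatorname{tr}\mathsf S_D^2=\mathbb E(z\cdot z')^{2D}$. By Lemma 3, the terms of (5) with $D>D_0$ have total $L^2$ norm at most $C\exp(-cD_0^{1/(2a)})\|f\|_{\Theta_{\rm br}}$.

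Next, let $\xi_1$ vary in a fixed Bernstein ellipse around $[-1,1]$ on which $|\operatorname{Im}\xi_1|\le1/(2b_1)$. There $\operatorname{Re}(1+\sum_jb_j^2\xi_j^2)\ge3/4$. So $|\tilde u|$ and $z$ have bounded holomorphic extensions, and the terms with $D\le D_0$ sum to at most $C^{D_0+1}\|f\|_{\Theta_{\rm br}}$ in modulus. Truncating their Chebyshev series at degree $p$ causes an error of at most $C^{D_0+1}e^{-cp}\|f\|_{\Theta_{\rm br}}$. Taking $D_0$ to be a small multiple of $p$ proves (17).

Now let $g=\mathcal LSG$. By (13) and (14), with probability $1-o(1)$ and for all $t$,
$$
\|g\|_{\rm br}^2\le C\|g\|_{\mathcal H}^2\le C(SG)^\top\mathbf K^{-1}(SG)\le n^{2+2A}.
$$
Apply (17) to each $g_k$. For $p=\lceil C(\log n)^{2a}\rceil$ with $C$ large, we obtain $E_p(g)\le1/n$. Hence $\sqrt{\mathcal E}\ge\|G-g\|\ge E_p(G)-1/n$.

For the stated equation, $G(u)=\psi(u(\cdot+T\mathbf c))$, where $\psi(x)=\min\{x,0\}+e^{-T}\max\{x,0\}$. Recall that $e_1=1$. The function $u-b_1\xi_1$ has arbitrarily small $L^2$ norm with positive probability. So, for a set of $(y,\xi_2,\xi_3,\dots)$ of positive measure, $\xi_1\mapsto G(u)(y)$ is a uniformly bounded piecewise affine function with one kink of fixed size in $[-\frac12,\frac12]$.

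For $h\le1/4$, its second difference with step $h$ has $L^2$ norm $ch^{3/2}$ on the interval of radius $h$ around the kink. Its best polynomial approximation of degree $p$ has bounded $L^2$ norm. By Markov's polynomial inequality in $L^2$, the second difference of that polynomial has norm at most $Ch^2p^4$. Taking $h=c'p^{-8}$ with $c'$ small gives $E_p(G)\ge cp^{-12}$. This proves the last claim. ∎

## 6 Conclusion

We have determined the joint scaling law of a trained wide ReLU DeepONet in input functions, output points, noise and time. The law is two-sided and holds for individual nonlinear operators on infinite-dimensional inputs. It results from a competition. An analytic operator can be represented at a polynomial cost in weight norm, while the remaining residual can be memorized at cost $nn_y^{1+1/d}$ per unit of squared error. A kink makes the first cost superpolynomial and removes the power law.

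The analysis is limited to the tangent kernel regime, periodic domains and uniformly distributed coefficients. It does not give a law in the number of parameters. For $q\ge1/2$, it also leaves the error below the level $1/n$ undetermined.

# Appendix

## A Proof of Examples in Section 3

For Assumption 2(i), it suffices to extend the real solution operator holomorphically to a ball around each point of $U$. These extensions agree on overlaps, because they agree at real points. Compactness of $U$ then gives a uniform radius and bound.

For (ii) and (iii), it suffices to write $G=G_0+G_1$ with the following properties:

- $G_0$ is linear and preserves the span of the cosine and sine of each frequency.
- $\sum_{j>K}b_j^2\|G_0e_j\|_{L^2}^2\asymp K^{-\beta}$.
- $G_1(U)$ is bounded in $X^r$ for some $r>\beta/2$.

Indeed, $\mathbb E[\xi_jG_0u]=\frac13b_jG_0e_j$, so the sums in (ii) and (iii) have order $K^{-\beta}$ for $G_0$. For $G_1$, both sums are $O(K^{-2r})$, using Bessel's inequality for the second.

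**Example 1.** The operator is a translation. Take $G_0=G$ and $G_1=0$.

**Example 2.** With $\mathsf D=|\partial_x|$, the solution satisfies
$$
v(t)=\frac{\sin t\mathsf D}{\mathsf D}u-\int_0^t\frac{\sin(t-\tau)\mathsf D}{\mathsf D}\sin v(\tau)\,d\tau .
$$
For real $u\in L^2$, this has a unique solution in $C([0,T];H^1)$, since the sine is globally Lipschitz. As $H^1(\mathbb T)$ is an algebra, the equation is holomorphic in $(u,v)$. Its derivative in $v$ is the identity plus a Volterra operator, and is therefore invertible. The implicit function theorem gives (i).

Take $G_0=\cos T\mathsf D$ and $G_1=-\int_0^T\cos((T-\tau)\mathsf D)\sin v(\tau)\,d\tau$. The lower bound for $G_0$ follows from $\max\{|\cos x|,|\cos2x|\}\ge1/2$. The set $U$ is bounded in $H^r$ for $0\le r<a-1/2$. By the standard composition estimate and Gronwall's inequality, $v$, $\sin v$ and $G_1$ are bounded in $H^{r+1}$. For $r$ near $a-1/2$, we have $r+1>\beta/2$.

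**Example 3.** Here $X^{-q_1}=H^{-1}$ and $X^{q_2}=H^1$. The map $v\mapsto-\Delta v+v+v^3$ is a strongly monotone polynomial map from $H^1$ to $H^{-1}$. It is thus bijective, and its derivative $-\Delta+1+3v^2$ is invertible at real $v$. This gives (i).

Take $G_0=(1-\Delta)^{-1}$, so that $\|G_0e_j\|_{L^2}\asymp j^{-1}$, and $G_1=-(1-\Delta)^{-1}v^3$. The set $U$ is bounded in $H^r$ for $0\le r<2a-1$. Elliptic bootstrapping bounds $v$ in $H^{r+2}$, and hence $G_1$ in $H^{r+4}=X^{(r+4)/2}$. For $r$ near $2a-1$, we have $r+4>\beta=2a+1$.

## B Proof of Lemmata in Sections 3 and 5

### B.1 Proof of Lemma 2

We have $w(y)\cdot w(y')=d^{-1}\sum_i\cos(y_i-y_i')$. The Fourier coefficient of its $D$-th power at $\omega\in\mathbb Z^d$ is the probability $P_D(\omega)$ that simple random walk is at $\omega$ after $D$ steps. So the eigenvalue of $\Theta_{\rm tr}$ at frequency $\omega$ is $\sum_D[\Theta_{L'}]_DP_D(\omega)$, and that of $\Sigma_{\rm tr}$ is no larger.

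The standard Gaussian estimates give $P_D(\omega)\le CD^{-d/2}e^{-c|\omega|^2/D}$ for $D\ge1$. They also give $P_D(\omega)\ge cD^{-d/2}$ when $D\ge C(1+|\omega|^2)$ has the parity of $\sum_i\omega_i$. By (3), the eigenvalue has order $(1+|\omega|)^{-d-1}$. The frequency of $e_k$ satisfies $1+|\omega|\asymp k^{1/d}$. ∎

### B.2 Proof of Lemma 3

On $Z$, the map $z\mapsto u$ is Lipschitz, and $|z+z'|\ge2c_0$. Since $U$ is bounded,
$$
1-|z\cdot z'|=\tfrac12\min_\pm|z\pm z'|^2\ge c\|u-u'\|_{L^2}^2 .
$$
It follows that
$$
\mathbb E|z\cdot z'|^D\le\prod_j\mathbb E\exp\big(-cDb_j^2(\xi_j-\xi_j')^2\big).
$$
Every factor is at most $1$, and each factor with $Db_j^2\ge1$ is at most $e^{-c}$. There are at least $cD^{1/(2a)}-1$ such factors. ∎

### B.3 Proof of Lemma 4

For a uniform variable on $[-1,1]$, integration by parts gives $\mathbb E[\xi\phi(\xi)]=\mathbb E[\frac{1-\xi^2}2\phi'(\xi)]$. Let $(\alpha_j)$ be a finitely supported unit vector. Put $\mathbf v=\sum_j\alpha_j\frac{1-\xi_j^2}2e_j$, so that $|\mathbf v|\le1$. Applying the identity to each term of (5),
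$$
\sum_j\alpha_jb_j^{-1}\mathbb E[\xi_jf]=\sum_D[\Theta_L]_D^{1/2}\big\langle\mathbf c_D,\;\mathbb E\,\partial_{\mathbf v}(|\tilde u|z^{\otimes D})\big\rangle .
$$
We have $\partial_{\mathbf v}|\tilde u|=z\cdot\mathbf v$ and $|\tilde u|\,\partial_{\mathbf v}z=\mathbf v-(z\cdot\mathbf v)z$. For $D\ge1$, the derivative is therefore a sum of $D+1$ tensors. Up to the order of factors, each is $z^{\otimes(D-1)}\otimes\mathbf v'$ with $|\mathbf v'|\le1$.

Introducing an independent copy of the input gives
$$
\big|\mathbb E[z^{\otimes(D-1)}\otimes\mathbf v']\big|^2\le\mathbb E|z\cdot z'|^{D-1}.
$$
By Lemma 3, the expected derivatives have square-summable norms, uniformly in $\alpha$. By Cauchy–Schwarz, the sum is at most $C\|f\|_{\Theta_{\rm br}}$. Take the supremum over $\alpha$. ∎

### B.4 Proof of Lemma 5

The upper bound holds because the trace is finite. For the lower bound, let $\mathsf S_D=\mathbb E[z^{\otimes D}(z^{\otimes D})^\top]$, which has trace $1$. By (3) and $|\tilde u|\ge1$,
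$$
\lambda_M\ge c(1+D)^{-5/2}\lambda_M(\mathsf S_D)\quad\text{for every }D .
$$
Let $\mu_D(M)$ be the sum of the $M$ largest eigenvalues of $\mathsf S_D$. It is the maximum of $\mathbb E|Pz^{\otimes D}|^2$ over orthogonal projections $P$ of rank at most $M$. Tensor $P$ with the projection onto the first $J$ coordinates of $z$. This gives
$$
\mu_{D+1}(MJ)\ge\mu_D(M)-CJ^{1-2a}.
$$

We have $\mu_0(M)=1$. By Lemma 3, $\mu_{D_*}(M)\le(M\operatorname{tr}\mathsf S_{D_*}^2)^{1/2}\le1/2$ for $D_*=\lceil C(\log2M)^{2a}\rceil$. Hence some $D<D_*$ satisfies
$$
\mu_D(M)-\mu_{D+1}(M)\ge\frac1{2D_*}.
$$
Choose $J=\lceil C'D_*^{1/(2a-1)}\rceil$ with $C'$ large. Then $\mu_{D+1}(MJ)-\mu_{D+1}(M)\ge1/(4D_*)$. Consequently $\lambda_M(\mathsf S_{D+1})\ge1/(4D_*JM)$, which proves the claim. ∎

### B.5 Proof of Lemma 7

Put $\|h\|_n^2=n^{-1}\sum_i\|h(u_i)\|_{L^2}^2$, and use the same notation for scalar functions of $u$.

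**Sampling the inputs.** Apply Lemma 1 to the RKHS of $\Theta_{\rm br}$, with $\tau=(\log n)^2/n$ and $F=C/\tau$. Summing over the output modes gives, simultaneously for all $h\in\mathcal H$,
$$
\|h\|^2\lesssim\|h\|_n^2+\tfrac1n\|h\|_{\rm br}^2,\qquad \|h\|_n^2\lesssim\|h\|^2+\tfrac1n\|h\|_{\rm br}^2. \tag{18}
$$

**Sampling the output points.** Condition on the inputs, and let $t_1=t_*/(\log n)^4$. We have both $h_k(u_i)^2\le n\|h_k\|_n^2$ and $h_k(u_i)^2\le C\|h_k\|_{\Lambda_k}^2$. Hence
$$
h_k(u_i)^2\le C\min\{n,t_1\ell_k\}\Big(\|h_k\|_n^2+\frac{\|h_k\|_{\Lambda_k}^2}{t_1\ell_k}\Big).
$$
By Cauchy–Schwarz and $|e_k|\le\sqrt2$, we get $h(u_i)(y)^2\le F(\|h\|_n^2+\|h\|_{\mathcal H}^2/t_1)$, where
$$
F=C\sum_k\min\{n,t_1\ell_k\}\le Cn(t_1/n)^{1/s}\le\frac{Cnn_y}{(\log n)^2}.
$$
The last step uses $s\le2$. The $nn_y$ points $(u_i,y_{ij})$ are conditionally independent, so Lemma 1 gives
$$
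\|h\|_n^2\lesssim\|h\|_S^2+\tfrac1{t_*}\|h\|_{\mathcal H}^2,\qquad \|h\|_S^2\lesssim\|h\|_n^2+\tfrac1{t_*}\|h\|_{\mathcal H}^2. \tag{19}
$$
The second inequalities in (18) and (19) prove (12).

**The branch Gram matrix.** Take $D=\lceil C(\log n)^{2a}\rceil$ with $C$ large. By Lemma 3 and Markov's inequality, $\sum_{i\ne i'}|z(u_i)\cdot z(u_{i'})|^D\le1/2$ with probability $1-O(1/n)$. On this event, the Gram matrix of $(z\cdot z')^D$ is at least $I/2$. By (3),
$$
[\Sigma_{\rm br}(u_i,u_{i'})]_{i,i'}\succeq(\log n)^{-C}I. \tag{20}
$$
The same bound then holds for every $\Lambda_k$.

Let $P_k$ be the orthogonal projection onto the span of the functions $\Lambda_k(\cdot,u_i)$. If $f\in\mathcal V$, then $f_k=P_kg_k+P_k(f_k-g_k)$. By (20), the last term has squared norm at most $(\log n)^Cn\|f_k-g_k\|_n^2$. Summing over $k$,
$$
\|f\|_{\rm br}^2\lesssim\|g\|_{\rm br}^2+n\|f-g\|_n^2 .
$$
Combining this with the first inequalities in (18) and (19), for $h=f-g$, proves (11).

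**The full Gram matrix.** Put $M=nn_y$ and $w_{ij}=w(y_{ij})$. Define
$$
\Delta_{ij}=\min_{j'\ne j}\big(1-|w_{ij}\cdot w_{ij'}|\big)^{1/2},
$$
with $\Delta_{ij}=1$ if $n_y=1$. For $\rho<1$, the event $\Delta_{ij}\le\rho$ requires another point within $C\rho$ of $y_{ij}$ or of $y_{ij}+(\pi,\dots,\pi)$. Thus $\mathbb P(\Delta_{ij}\le\rho\mid y_{ij})\le Cn_y\rho^d$. A union bound shows that all $\Delta_{ij}\ge M^{-2}$ with probability $1-O(1/n)$. Integrating the tail bound gives
$$
\mathbb E\big[\max\{\Delta_{ij},M^{-2}\}^{-1}\mid u_i,y_{ij}\big]\le Cn_y^{1/d}\log M. \tag{21}
$$

Fix $i$, and let $I_D=\{j:D\Delta_{ij}^2\ge5\log M\}$. In the matrix $[(w_{ij}\cdot w_{ij'})^D]_{j,j'}$, each off-diagonal entry with an index in $I_D$ has modulus at most $M^{-5}$. Deleting these entries leaves the direct sum of the identity on $I_D$ and a positive semidefinite principal submatrix. The matrix is therefore at least $\operatorname{diag}(1_{I_D})-M^{-4}I$.

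Sum over $D$ with the weights $[\Theta_{L'}]_D\asymp(1+D)^{-3/2}$, and use $\Delta_{ij}\ge M^{-2}$ to absorb the error. For large $n$,
$$
[\Theta_{\rm tr}(y_{ij},y_{ij'})]_{j,j'}\succeq c(\log M)^{-1/2}\operatorname{diag}(\Delta_{ij})_j .
$$
Since $\Theta\succeq\Sigma_{\rm br}\Theta_{\rm tr}$, the Schur product theorem and (20) give
$$
\mathbf K\succeq(\log n)^{-C}\operatorname{diag}(\Delta_{ij})_{i,j}.
$$
So $\mathbf K$ is invertible, and $\mathbf K^{-1}\preceq(\log n)^C\operatorname{diag}(\Delta_{ij}^{-1})$. Finally, by (21),
$$
\mathbb E\sum_{i,j}\frac{r(u_i)(y_{ij})^2}{\max\{\Delta_{ij},M^{-2}\}}\le C\,t_*\,\|r\|^2\log M .
$$
Markov's inequality gives the first bound in (13). The same estimate with $r\equiv1$ gives the bound on the trace. ∎
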